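# Locating the end of a linear homoscedastic region under arbitrary stationary Gaussian noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear model holds up to an unknown index $n$. After $n$ the data depart from it in an unspecified way, with mean energy at least $C$. We show that $n$ can be estimated with an error bounded in probability, uniformly over all such departures and all stationary Gaussian noises of variance at most $\sigma^2$. The covariance is unknown, and no mixing, decay of correlations or ergodicity is required. The minimax error is exponential in $\sigma^2/C$: as $C/\sigma^2\to0$, its logarithm lies between $(2\pi^2-o(1))\sigma^2/C$ and $(8\pi^2+o(1))\sigma^2/C$. For upward departures the exact constant is $2\pi^2$, and $1/f$ noise is least favourable. Without Gaussianity, or without stationarity, no estimator is uniformly consistent.

*Keywords:* Change detection; Gaussian linear model; Long memory; Minimax estimation

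## 1 Introduction

Our question comes from the work of Bardet [2] on the fractal dimension of a network of ravines. That paper looks for the stretch of a log-log plot on which a linear model with constant error variance is valid. Beyond an unknown index $n$, the data may leave the model through their trend, their volatility or both. The main requirement is that the first $k$ departures have total energy at least $Ck$. A weighted residual variance is then used to estimate $n$ to within a small power of the sample size $N$.

The hypotheses of [2] describe the errors only as a Gaussian sequence of constant variance. The proof, which uses Cochran's theorem, needs them to be independent. Yet all the points of the plot are computed from the same interpoint distances, so they are dependent in a way that would be hard to model. Can $n$ be found when neither the break nor the correlation of the noise is modelled?

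There are reasons to doubt it, even for stationary noise. A slowly wandering noise imitates a change of trend, and two close frequencies beat and imitate a change of volatility. There is no law of large numbers, and in general neither the regression coefficients nor the variance can be estimated consistently.

Existing rates of localization restrict the dependence. Horváth and Kokoszka [10] treat a level shift in Gaussian noise with power-law correlations. Lavielle and Moulines [17] obtain a bounded error for level shifts when sums of $k$ errors have variance $O(k^\phi)$ with $\phi<2$. The closest result is that of Ben Hariz, Wylie and Zhang [3], who allow nonstationary and non-Gaussian data. They need a fixed marginal law on each side of the break and correlations $O(k^{-\rho})$. Their error bound is polynomial in the inverse size of the break, with an exponent that diverges as $\rho\to0$. Kley *et al.* [15] allow an irregular upward signal after the break, under short-range dependence.

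In other directions, Khaleghi and Ryabko [14] prove consistency, without a rate, for stationary ergodic segments. Gurdogan and Menz [8] prove model-free consistency above a signal-to-noise threshold. Keshavarz *et al.* [13] study tests for a level shift in a Gaussian process. We know of no estimator that is uniformly consistent over all stationary Gaussian noises.

We construct one, for smooth designs and breaks of any fixed size, and its error is bounded in probability. It rests on the fact that a stationary Gaussian noise can imitate a break at any one scale, but is very unlikely to do so at many scales around the same point. We then determine the order of the logarithm of the minimax error. For a level shift of size $\sqrt C$ in independent noise, the error is of order $\sigma^2/C$ [19]. Here it is exponential in $\sigma^2/C$. In the limit of small breaks, leaving the break completely unspecified at most raises the error of a level shift to the fourth power.

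Several ingredients are borrowed. Discarding the few scales at which a finite set of frequencies is neither clustered nor separated is a device from Bourgain [5]. The conjugate sum used for upward breaks goes back to the jump formula of Lukács [18]; see also Gelb and Tadmor [7]. Our lower bound uses multiplicative chaos [11, 12], and is related to the detection of a path in a tree [1].

Section 2 gives the assumptions and Section 3 the estimators and results. Section 4 contains three counterexamples, and Section 5 the proofs.

## 2 Assumptions

We observe $Y_1,\dots,Y_N$. The vectors $Z_1,\dots,Z_N\in\mathbb R^p$ are known.

**Assumption A:** *for an unknown integer $n$ and an unknown $\theta\in\mathbb R^p$,*
$$Y_i=Z_i^\top\theta+\varepsilon_i+\delta_i,\qquad \delta_i=0\ \text{ for } i\le n,$$
*where $(\varepsilon_i)_{i\in\mathbb Z}$ is a centered stationary Gaussian sequence with $\mathbb E\varepsilon_0^2\le\sigma^2$.*

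The spectral measure of the noise is unknown. It may have atoms or a singular part, and it may depend on $N$.

**Assumption B:** *for a known $\tau\in(0,1/2)$ and $m=\lceil\tau N\rceil$, we have $m\le n\le N-m$. Moreover $Z_i=z(i/N)$, where $z:[0,1]\to\mathbb R^p$ is Lipschitz and its coordinates are linearly independent on $[0,\tau]$.*

This covers polynomial trends. It is more restrictive than the design of [2], but Section 4 shows that some restriction is needed.

**Assumption C:** *$(\delta_i)$ is independent of $(\varepsilon_i)$, and for some $C>0$ and $k_0\ge1$, almost surely,*
$$\sum_{i=n+1}^{n+k}\delta_i^2\ge Ck\qquad\text{for } k_0\le k\le N-n .$$

This is the energy condition of [2], without its upper bound on $\max_i\delta_i^2$. The departures may oscillate, be sparse, contain further breaks, or form an additional noise. We also consider the following special case, which implies Assumption C with $k_0=1$ by the Cauchy–Schwarz inequality.

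**Assumption C⁺:** *$(\delta_i)$ is independent of $(\varepsilon_i)$, and almost surely $\sum_{i=n+1}^{n+k}\delta_i\ge\sqrt C\,k$ for $1\le k\le N-n$.*

It contains upward level shifts and the irregular signals of [15]. Throughout, $N$ exceeds a constant depending only on $z$ and $\tau$.

## 3 Detecting change with a multiscale criterion

### 3.1 Definition of the criterion

Let $\widehat\theta$ be the least squares estimator computed from the first $m$ observations. We work with the residuals
$$X_i=Y_i-Z_i^\top\widehat\theta=\varepsilon_i+\delta_i+u_i,\qquad u_i=Z_i^\top(\theta-\widehat\theta).$$

All our estimators use the same **search**. Its input is an integer interval $[t_-,t_+]$, integers $K_1<K_2<\cdots$ with $K_1<t_+-t_-$, and sets $F_l\subset[t_-,t_+]$ of points *flagged at level $l$*. Define $q$ by $K_q<t_+-t_-\le K_{q+1}$. Start from $t_{q+1}=t_-$, and for $l=q,\dots,1$ set
$$t_l=\min\big(F_l\cap[t_{l+1},\,t_{l+1}+K_{l+1}]\big),$$
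with $t_l=t_{l+1}$ if this set is empty. The output is $t_1$.

For a sequence $x$, let $\bar x$ be the mean of $x_{t-k+1},\dots,x_t$, and define two seminorms by
$$s_k^-(t;x)^2=\frac1k\sum_{i=t-k+1}^{t}(x_i-\bar x)^2,\qquad s_k^+(t;x)^2=\frac1k\sum_{i=t+1}^{t+k}(x_i-\bar x)^2 .$$
Both are centered at the left mean. Put $T_k(t;x)=|s_k^+(t;x)-s_k^-(t;x)|$.

**Definition of $\widetilde n$:** At level $l$, let $J=2^l$ and $K_l=16^J$. Flag $t$ if
$$T_{2^j}(t;X)>3J^{-1/24}\quad\text{for at least half of the } j\in\{J+1,\dots,2J\}.$$
Then $\widetilde n$ is the output of the search on $[m,N-m]$.

This estimator uses neither $\sigma^2$, $C$, $k_0$ nor the covariance.

**Remark 1.** The absolute value in $T_k$ matters. If $\varepsilon_i=(-1)^i\xi$ with $\xi\sim\mathcal N(0,\sigma^2)$, and $\delta_i=(-1)^i\sqrt C$ after $n$, then the residual variance *falls* at the break whenever $\xi<-\sqrt C/2$.

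### 3.2 Consistency of the estimator

The following property of the noise is the main step.

**Proposition 3.1.** *There are $c>0$ and $J_0$, depending only on $\sigma$, such that for every noise as in Assumption A, every $t$ and every $J\ge J_0$,*
$$\mathbb P\Big(\#\{J<j\le 2J:\ T_{2^j}(t;\varepsilon)>2J^{-1/24}\}\ge J/4\Big)\le\exp(-cJ^{13/12}).$$

The exponent exceeds $1$, so the bound can be summed over exponentially many positions $t$.

**Theorem 3.1.** *Under Assumptions A, B and C, there is a constant $c$, depending only on $(\sigma,C,k_0,z,\tau)$, such that*
$$\mathbb P(|\widetilde n-n|>x)\le c\,(\log x)^{-1/36}\qquad\text{for all }x\ge2 .$$
*In particular $\widetilde n-n=O_{\mathbb P}(1)$, uniformly in $N$, $n$, $\theta$, $(\delta_i)$ and the covariance of the noise.*

By conditioning on $(\delta_i)$, the last conclusion extends to a random $k_0$ bounded in probability, as in [2]. The constants were chosen to keep the proof short, and we make no claim about numerical performance.

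### 3.3 The minimax error

Take $k_0=1$ and $\alpha\in(0,1)$. Let $r_N$ be the infimum of the $x\ge1$ for which some estimator $\widehat n$, possibly randomized, satisfies $\mathbb P(|\widehat n-n|>x)\le\alpha$ in every model obeying Assumptions A, B and C. By scaling, $r_N$ depends on $(C,\sigma^2)$ only through
$$\kappa=C/\sigma^2 .$$
Put $r(\kappa,\alpha)=\limsup_N r_N$. Define $r^+(\kappa,\alpha)$ in the same way with Assumption C⁺, so that $r^+\le r$.

**Theorem 3.2.** *There are absolute constants $c_1,c_2>0$ such that, for all $\kappa>0$ and $\alpha\in(0,1)$,*
$$r(\kappa,\alpha)\le e^{8\pi^2/\kappa}+c_1\alpha^{-c_2}.\tag{3.1}$$
*Moreover, for every $\alpha\in(0,1)$,*
$$2\pi^2\le\liminf_{\kappa\to0}\kappa\log r(\kappa,\alpha)\le\limsup_{\kappa\to0}\kappa\log r(\kappa,\alpha)\le8\pi^2 .$$

**Theorem 3.3.** *For every $\alpha\in(0,1)$,*
$$\lim_{\kappa\to0}\ \kappa\log r^+(\kappa,\alpha)=2\pi^2 .$$

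The lower bound already holds for a known level shift, with $\theta$ and the covariance known. The estimator in Theorem 3.3 is explicit. The one in Theorem 3.2 refines $\widetilde n$, uses $(\sigma,C,\alpha)$, and comes from a nonconstructive minimax argument. We do not know the exact constant under Assumption C.

### 3.4 Application to a linear zone with breaks on both sides

Suppose now that $\delta_i=0$ for $n_1\le i\le n_2$, and that Assumption C holds rightwards from $n_2$ and leftwards from $n_1$. Suppose that $m<n_1\le\tau'N$ and $\tau''N\le n_2\le N-m$, for known $\tau<\tau'<\tau''<1-\tau$. Let $z$ be Lipschitz, with coordinates linearly independent on $[\tau',\tau'']$.

Fit $\theta$ on $[\tau'N,\tau''N]$. Obtain $\widetilde n_2$ by applying the criterion on $[\lceil\tau''N\rceil,N-m]$, and $\widetilde n_1$ symmetrically from the reversed series.

**Corollary 1.** *We have $|\widetilde n_1-n_1|+|\widetilde n_2-n_2|=O_{\mathbb P}(1)$, with the same uniformity as in Theorem 3.1.*

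## 4 Three counterexamples

Each example relaxes one hypothesis. In each, every estimator makes an error of order $N$, with probability bounded away from zero, in some admissible model. Write $d=\sqrt C$, $n_1=m$ and $n_2=N-m$.

**Gaussian noise of constant variance, not stationary.** The points $n_1,n_2$ cut the sample into three stretches. Let $\varepsilon$ be constant on each, with independent $\mathcal N(0,\sigma^2)$ values, and let $\delta_i=d$ after $n$. The total variation distance between the cases $n=n_1$ and $n=n_2$ is smaller than $1$ and does not depend on $N$.

**Stationary noise, not Gaussian.** Suppose $\kappa\le4$. Let $\varepsilon$ be a square wave with values $\pm d/2$, period $2N$ and uniform phase. Let $n$ be uniform on $[n_1,n_2]$, with $\delta_i=d$ after $n$. With probability bounded below, $\varepsilon$ jumps upwards at a point $n'\in[n_1,n_2]$, which is uniform and independent of $n$. The data are then a symmetric function of $(n,n')$.

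**Irregular design.** Take $p=1$, $Z_i=1+\mathbf 1_{i>n_1}$ and $\varepsilon_i\equiv\xi\sim\mathcal N(0,\sigma^2)$. Compare the model $n=n_1$, $\theta=0$, $\delta_i=d(\mathbf 1_{i>n_1}+\mathbf 1_{i>n_2})$ with the model $n=n_2$, $\theta=d$, $\delta_i=d\,\mathbf 1_{i>n_2}$. The data differ only by the replacement of $\xi$ with $\xi+d$.

## 5 Proofs

For upper bounds we condition on $(\delta_i)$ and treat it as deterministic. The letter $c$ denotes positive constants that may change from line to line.

The matrix $m^{-1}\sum_{i\le m}Z_iZ_i^\top$ has a positive definite limit, so $\|\widehat\theta-\theta\|^2\le cm^{-1}\sum_{i\le m}\varepsilon_i^2$. Hence there is a function $\Lambda$ of $\varepsilon$ such that
$$|u_i|\le\Lambda,\qquad|u_i-u_j|\le\Lambda|i-j|/N,\qquad\mathbb E\Lambda^2\le c(z,\tau)\,\sigma^2 .\tag{5.1}$$

We use two standard inequalities for a standard Gaussian vector $\xi$ [4, 16]. First, a $\rho$-Lipschitz function of $\xi$ exceeds its mean by more than $y$ with probability at most $e^{-y^2/(2\rho^2)}$. Second, for a symmetric matrix $A$ and $x>0$,
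$$\mathbb P\Big(\xi^\top A\xi-\operatorname{tr}A>2\sqrt{x\operatorname{tr}A^2}+2\|A\|x\Big)\le e^{-x}.\tag{5.2}$$
Here $A$ need not be positive, since $\log\mathbb Ee^{s(\xi_1^2-1)}\le s^2/(1-2|s|)$ for $|s|<1/2$.

In a search with $n\in[t_-,t_+]$, call level $l$ *correct* if $n\in F_l$ and $F_l\cap[n-K_{l+1},n-K_l]=\emptyset$.

**Lemma 1.** *If the levels $l_0,\dots,q$ are correct, then $|t_1-n|\le K_1+\dots+K_{l_0}$.*

*Proof.* We have $n-K_{q+1}\le t_{q+1}\le n$. Suppose that $n-K_{l+1}\le t_{l+1}\le n$ and that level $l$ is correct. The interval searched contains the flagged point $n$, so $n-K_l<t_l\le n$. By induction this holds for $l=l_0$. The remaining steps move to the right by at most $K_2+\dots+K_{l_0}$. □

*Proof of Proposition 3.1.* Take $t=0$ and $J$ large, and put
$$\eta=J^{-1/24},\qquad Q=\lceil J^{1/3}\rceil,\qquad L=J^2,\qquad \ell=2\log_2L+1 .$$
Let $\mu$ be the spectral measure on $\mathbb T=\mathbb R/2\pi\mathbb Z$, and write $|\omega|$ for the distance from $\omega$ to $0$. We may write $\varepsilon_v=W(e^{\mathrm iv\cdot})$, where $W$ is an isonormal process on the real Hilbert space $\{g\in L^2(\mu):g(-\omega)=\overline{g(\omega)}\}$. For a symmetric set $B$, put $\varepsilon^B_v=W(e^{\mathrm iv\cdot}\mathbf 1_B)$.

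**1. Splitting the spectrum.** Using quantiles of $\mu$ on $[0,\pi]$, choose a symmetric set $\Omega\supset\{0,\pi\}$ of at most $2Q+2$ points such that each open arc of $\mathbb T\setminus\Omega$ has mass at most $\sigma^2/Q$.

Call $j\in(J,2J]$ *good* if no distance between two points of $\Omega$ lies in $(2^{-j}/L,\,2^{-j}L)$. Each pair of points excludes at most $\ell$ values of $j$. So at most $(2Q+2)^2\ell\le J/8$ values are not good. Let
$$B_j=\{\omega:\ 2^{-j}/L<\operatorname{dist}(\omega,\Omega)<2^{-j}L\}.$$
Each $\omega$ belongs to at most $\ell$ of these sets. With $k=2^j$, define
$$U_j=s_k^+(0;\varepsilon^{B_j})+s_k^-(0;\varepsilon^{B_j}),\qquad D_j=s_k^+(0;\varepsilon^{B_j^c})^2-s_k^-(0;\varepsilon^{B_j^c})^2 .$$
Then $T_k(0;\varepsilon)\le U_j+|D_j|^{1/2}$. On the event of the proposition, at least $J/8$ good indices have $T_k(0;\varepsilon)>2\eta$. Therefore
$$\sum_jU_j\ge\frac{\eta J}{16}\qquad\text{or}\qquad\sum_{j\text{ good}}|D_j|\ge\frac{\eta^2J}{16}.\tag{5.3}$$

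**2. The first sum.** We have $\mathbb E\sum_jU_j\le4\sum_j\mu(B_j)^{1/2}\le4\sigma\sqrt{\ell J}=o(\eta J)$. Shifting $W$ by $g$ changes each $\varepsilon_v^{B_j}$ by at most $\mu(B_j)^{1/2}\|g\mathbf 1_{B_j}\|$. So it changes $\sum_jU_j$ by at most
$$4\sum_j\mu(B_j)^{1/2}\|g\mathbf 1_{B_j}\|\le4\sigma\ell\,\|g\| .$$
By Gaussian concentration, the first event in (5.3) has probability at most $\exp(-cJ^{23/12}/\ell^2)$.

**3. The second sum.** With $k=2^j$, let
$$\phi_j(\omega)=\frac1k\sum_{v=1-k}^{0}e^{\mathrm iv\omega},\qquad\psi_j(\omega)=(e^{\mathrm ik\omega}-1)\phi_j(\omega).$$
Then $|\phi_j|\le1$ and $|\psi_j(\omega)|\le\min\big(k|\omega|,\,2\pi/(k|\omega|)\big)$. In particular $\sum_j|\psi_j(\omega)|$ is bounded by an absolute constant. Expanding the squares shows that $D_j$ is the quadratic form in $W$ with kernel
$$h_j(\omega,\omega')=\mathbf 1_{\omega,\omega'\notin B_j}\Big[\psi_j(\omega-\omega')-\phi_j(\omega)\overline{\psi_j(\omega')}-\psi_j(\omega)\overline{\phi_j(\omega')}\Big].$$

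Let $j$ be good, and let $\omega,\omega'\notin B_j$ not lie in a common open arc of $\mathbb T\setminus\Omega$. We claim that
$$|\psi_j(\omega-\omega')|\le4\pi/L .\tag{5.4}$$
If one of the two points is at distance at least $L/k$ from $\Omega$, then $k|\omega-\omega'|\ge L$. Otherwise both are within $1/(kL)$ of $\Omega$, and goodness gives either $k|\omega-\omega'|\le3/L$ or $k|\omega-\omega'|\ge L-2/L\ge L/2$. This proves (5.4). Taking $\omega'=0$ also gives $|\psi_j|\le4\pi/L$ outside $B_j$.

Fix signs $\chi_j=\pm1$ and let $h=\sum_{j\text{ good}}\chi_jh_j$. Since $\psi_j(0)=0$ and $L=J^2$, we obtain
$$|h(\omega,\omega')|\le c\,\mathbf 1_{\{\omega,\omega'\text{ in a common open arc}\}}+\frac{12\pi}J,\qquad|h(\omega,\omega)|\le\frac{8\pi}J .$$
The pairs lying in a common open arc have $\mu\otimes\mu$-mass at most $\sigma^4/Q$. Thus $\sum_{j\text{ good}}\chi_jD_j$ has the form $\xi^\top A\xi$, where
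$$|\operatorname{tr}A|=\Big|\int h(\omega,\omega)\,d\mu\Big|\le\frac cJ,\qquad\|A\|^2\le\operatorname{tr}A^2=\iint|h|^2\,d\mu\,d\mu\le cJ^{-1/3}.$$
By (5.2), this form reaches $\eta^2J/16=J^{11/12}/16$ with probability at most $\exp(-cJ^{13/12})$. A union bound over the at most $2^J$ choices of signs completes the proof. □

*Proof of Theorem 3.1.* We may assume that $x\le N$ and that $x$ exceeds a large constant. Consider a level $l\le q$ with $J=2^l$ large, and put $\eta=J^{-1/24}$. Its windows satisfy $k_0\le k\le4^J\le\sqrt N\le m$. On the event $\mathcal E=\{\Lambda\le N^{1/4}\}$, (5.1) gives
$$|T_k(t;X)-T_k(t;\varepsilon+\delta)|\le4\Lambda k/N\le4\cdot2^{-J}\le\eta .\tag{5.5}$$

**1. Points before $n$.** If $t\le n-K_l$, then $\delta$ vanishes on all the windows. By (5.5) and Proposition 3.1, the probability that $\mathcal E$ holds and some $t\in[n-K_{l+1},n-K_l]$ is flagged is at most $256^J\exp(-cJ^{13/12})$.

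**2. The point $n$.** Fix a window $k$, and put
$$a=s_k^+(n;\varepsilon),\qquad a'=s_k^+(n;\varepsilon+\delta),\qquad\Delta^2=\frac1k\sum_{i=n+1}^{n+k}\delta_i^2\ge C .$$
Then $a'^2-a^2=\Delta^2(1+G)$, where $G$ is a centered Gaussian variable. Whatever its variance,
$$\mathbb P(|1+G|\le y)\le2y\qquad(y>0).$$
Indeed, only $y<1/2$ and $G\not\equiv0$ matter, and a centered Gaussian density is smaller than $1/2$ outside $[-1/2,1/2]$. Since $a+a'\le2a+\Delta$ and $\mathbb Ea^2\le4\sigma^2$,
$$\mathbb P(|a'-a|\le6\eta)\le\mathbb P(a>\eta^{-1/3})+12\eta\,\frac{2\eta^{-1/3}+\Delta}{\Delta^2}\le c\eta^{2/3}=cJ^{-1/36}.$$

Apply Markov's inequality and Proposition 3.1. With probability at least $1-cJ^{-1/36}$, fewer than $J/4$ windows have $|a'-a|\le6\eta$, and fewer than $J/4$ have $T_k(n;\varepsilon)>2\eta$. As $\delta$ does not affect $s_k^-(n;\cdot)$, all the other windows have $T_k(n;\varepsilon+\delta)>4\eta$. By (5.5), $n$ is then flagged on $\mathcal E$.

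**3. Conclusion.** Let $l_0$ be the largest $l\le q$ with $2K_l\le x$. Then $x\le cK_{l_0+1}$, so $2^{l_0}\ge c\log x$. Also $K_1+\dots+K_{l_0}\le x$. By Lemma 1,
$$\mathbb P(|\widetilde n-n|>x)\le cN^{-1/2}+c\sum_{l\ge l_0}2^{-l/36}\le c(\log x)^{-1/36}.\qquad\square$$

*Proof of Corollary 1.* The bounds (5.1) hold for the new fit. The windows have length at most $\sqrt N$, so for large $N$ those used for one end never reach the other end. The preceding proof therefore applies to each side. □

For (3.1) we first solve a local problem with known covariance. Fix integers $M>K\ge e^{8\pi^2/\kappa}$. Call $(\nu,\delta)$ *admissible* if $0\le\nu\le M$, $\delta_i=0$ for $i\le\nu$, and $\sum_{i=\nu+1}^{\nu+k}\delta_i^2\ge Ck$ for $1\le k\le M$.

**Lemma 2.** *Let $g=(g_0,\dots,g_{2M-1})$ satisfy $g_0>0$ and $\|g\|^2\le1.01\sigma^2$. Let*
$$y_i=\sum_{v=1}^ig_{i-v}\,\xi_v+\delta_i\qquad(1\le i\le2M),$$
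*where $\xi$ is standard Gaussian and $(\nu,\delta)$ is admissible. There is a measurable rule $\Phi$ such that, for all these $g,\nu,\delta$,*
$$\mathbb P(|\Phi(g,y)-\nu|>K)\le\beta:=c_3K^{-c_4},$$
*where $c_3,c_4>0$ are absolute constants.*

*Proof.* For a vector $x$, let $|x|_k$ be the $\ell^{4/3}$ norm of its first $k$ entries. Hardy's inequality with exponent $3/2$ [9], applied to the numbers $|x_i|^{4/3}$, reads
$$\sum_kk^{-3/2}|x|_k^2\le3^{3/2}\|x\|^2 .\tag{5.6}$$
Let $G_k$ be the matrix sending $x$ to $\big(\sum_{v=1}^ig_{i-v}x_v\big)_{i\le k}$. Young's convolution inequality gives
$$\|G_kx\|\le|g|_k\,|x|_k .\tag{5.7}$$

Put $\widehat\xi=G_{2M}^{-1}y$ and $V_i(t)=y_{t+i}-\sum_{v\le t}g_{t+i-v}\widehat\xi_v$. We have $\widehat\xi_v=\xi_v$ for $v\le\nu$. Hence, for $t\le\nu$,
$$V_i(t)=\sum_{v=1}^ig_{i-v}\,\xi_{t+v}+\delta_{t+i}.$$
Let $K_1=K$ and $K_{l+1}=\lceil K_l^{1.01}\rceil$. At level $l$, with all sums over $k\le K_l$, define
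$$H=\sum_k\frac1k,\qquad S(t)=\sum_k\frac{V_1(t)^2+\dots+V_k(t)^2}{k^{3/2}|g|_k^2},\qquad A=\sum_k\frac{G_k^\top G_k}{k^{3/2}|g|_k^2}.$$
Flag $t$ if $S(t)>\operatorname{tr}A+14.7H$. Let $\Phi$ be the output of the search on $[0,M]$.

By (5.6) and (5.7), $\|A\|\le3^{3/2}$. Applying (5.7) to each of the $k$ rows of $G_k$ gives $\|G_{k'}G_k^\top\|_{\rm HS}^2\le k|g|_k^2|g|_{k'}^2$. Therefore
$$\operatorname{tr}A^2\le2\sum_{k'}k'^{-3/2}\sum_{k\le k'}k^{-1/2}\le4H .$$
If $t\le\nu-K_l$, then $S(t)$ is distributed as $\xi^\top A\xi$. Use (5.2) with $x=1.02H$. Since $4\sqrt{1.02}+2.04\cdot3^{3/2}<14.7$, this $t$ is flagged with probability at most $e^{-1.02H}\le K_l^{-1.02}$.

At the break, $S(\nu)$ is distributed as $\xi^\top A\xi+2\Xi+E$. Here $E$ is the value obtained when $\xi=0$, and $\Xi$ is centered Gaussian with variance at most $\|A\|E$. By admissibility, the Cauchy–Schwarz inequality and (5.6),
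$$E\ge C\sum_k\frac1{k^{1/2}|g|_k^2}\ge\frac{CH^2}{\sum_kk^{-3/2}|g|_k^2}\ge\frac{\kappa H^2}{1.01\cdot3^{3/2}}\ge15H .$$
The last step uses $\kappa H\ge\kappa\log K\ge8\pi^2$. If $\nu$ is not flagged, then $2\Xi\le-E/100$ or $\xi^\top A\xi-\operatorname{tr}A\le-0.15H$. Each event has probability at most $e^{-cH}\le K_l^{-c}$ with $c$ absolute, the second by (5.2) for $-A$.

By Lemma 1, the error probability is at most $\sum_l(2K_l^{-0.01}+2K_l^{-c})\le c_3K^{-c_4}$. □

We next remove the knowledge of the covariance. Fix $s>0$ and put $\varepsilon_i^*=\varepsilon_i+\zeta_i+\zeta$. The auxiliary variables $\zeta_i\sim\mathcal N(0,\sigma^2/100)$ and $\zeta\sim\mathcal N(0,s^2)$ are independent of each other and of the data.

**Lemma 3.** *There are an integer $L$ and a randomized function $\Psi$ of $(\varepsilon_i^*+\delta_i)_{-L\le i\le2M}$ such that $\mathbb P(|\Psi-\nu|>K)\le2\beta$ for every admissible $(\nu,\delta)$ and every noise $\varepsilon$ as in Assumption A.*

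*Proof.* The set $\mathcal M$ of symmetric measures on $\mathbb T$ of mass at most $\sigma^2$ is weakly compact. For a rule $\Psi$ using a finite window, let
$$R_\Psi(\mu)=\sup_{(\nu,\delta)}\mathbb P_\mu(|\Psi-\nu|>K).$$
On that window, the covariance matrix of $\varepsilon^*$ is nonsingular and continuous in $\mu$. Total variation distance is unchanged by a common shift $\delta$, so $R_\Psi$ is continuous on $\mathcal M$.

The risk of a mixture of rules is at most the corresponding convex combination of their risks. If the lemma were false, the convex hull of the functions $R_\Psi$ would therefore miss the open convex set of continuous functions with maximum below $2\beta$. The Hahn–Banach and Riesz theorems would give a probability measure $\Pi$ on $\mathcal M$ such that
$$\int R_\Psi\,d\Pi\ge2\beta\quad\text{for every finite-window rule }\Psi .\tag{5.8}$$

Draw $\mu$ from $\Pi$, and then $\varepsilon^*$ given $\mu$. Let $\mathcal P_t$ be generated by $(\varepsilon_i^*)_{i\le t}$, and let $w=(\varepsilon_1^*,\dots,\varepsilon_{2M}^*)$. By the Wold decomposition [6], the law of $w$ given $(\mu,\mathcal P_0)$ is $\mathcal N(f,GG^\top)$. Here $f$ is the conditional mean, and $G$ is the triangular matrix $G_{2M}$ built from the Wold coefficients $g$.

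The added white noise ensures $g_0\ge\sigma/10$. Moreover $\|g\|^2$ is at most the mass of the absolutely continuous part of the spectrum. This is at most $1.01\sigma^2$, because $\zeta$ only adds an atom.

For bounded measurable $F$, the sequence $\mathbb E[F(\mu)\mid\mathcal P_t]$ is a martingale. By stationarity its second moment does not depend on $t$, so it is constant in $t$. Thus $\mu$ and $w$ are conditionally independent given $\mathcal P_0$. By uniqueness of the Cholesky factor, $f$ and $g$ are therefore $\mathcal P_0$-measurable.

Let $f^{(L)},g^{(L)}$ be their conditional expectations given $(\varepsilon_i^*)_{-L\le i\le0}$. These converge almost surely to $f,g$, and $g^{(L)}$ satisfies the conditions of Lemma 2 by convexity. Consider the finite-window rule
$$\Psi_L=\Phi\big(g^{(L)},\,w+\delta-f^{(L)}\big).$$
Given $(\mu,\mathcal P_0)$, its second argument has law $\mathcal N(\delta+f-f^{(L)},GG^\top)$. Let $d_L$ be the total variation distance from this law to the law of $y$ in Lemma 2 with coefficients $g^{(L)}$. Then $d_L$ does not depend on $(\nu,\delta)$, and $d_L\to0$ almost surely. Hence $\int R_{\Psi_L}d\Pi\le\beta+\mathbb Ed_L\to\beta$, which contradicts (5.8). □

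*Proof of (3.1).* Fix $K$ and $\beta$ as in Lemma 2. By Theorem 3.1, choose an integer $M_0>K$, independent of $N$, such that $\mathbb P(|\widetilde n-n|>M_0)\le\beta$. By (5.1), choose $s$ such that $\mathbb E\Lambda/s\le\beta$ in every model. Take $L$ and $\Psi$ from Lemma 3 with $M=3M_0$, and put
$$\widetilde t=M_0\big(\lfloor\widetilde n/M_0\rfloor-1\big),\qquad\widehat n=\widetilde t+\Psi\big((X_{\widetilde t+i}+\zeta_i+\zeta)_{-L\le i\le2M}\big).$$

When $|\widetilde n-n|\le M_0$, the point $\widetilde t$ is one of the three multiples of $M_0$ in $(n-M,n]$. Fix one of them, say $t$, and condition on $\varepsilon$. Absorb $u_t$ into $\zeta$, and $u_{t+i}-u_t$ into $\zeta_i$. By (5.1), the laws of $(u_{t+i}+\zeta_i+\zeta)_i$ and $(\zeta_i+\zeta)_i$ are within total variation distance
$$\frac\Lambda s+\frac{10\Lambda(L+2M+1)^{3/2}}{\sigma N}.$$
So the rule based at $t$ errs by more than $K$ with probability at most $3\beta+o(1)$, uniformly as $N\to\infty$. Summing over the three values of $t$ gives
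$$\mathbb P(|\widehat n-n|>K)\le10\beta+o(1).$$
Take for $K$ the least integer $K\ge e^{8\pi^2/\kappa}$ with $10c_3K^{-c_4}<\alpha$. □

*Proof of the upper bound in Theorem 3.3.* Define
$$\mathcal H_k(t;x)=\sum_{i=1}^k\Big(\frac1{i-1/2}-\frac1k\Big)(x_{t+i}-x_{t+1-i}).$$
The transfer function of this filter has modulus
$$\bigg|4\sum_{i=1}^k\Big(1-\frac{2i-1}{2k}\Big)\frac{\sin((2i-1)\omega/2)}{2i-1}\bigg|\le\pi ,$$
because the expression inside is a Fejér mean of the square wave with values $\pm\pi$. Hence $\operatorname{Var}\mathcal H_k(t;\varepsilon)\le\pi^2\sigma^2$ for every spectral measure. By (5.1), $|\mathcal H_k(t;u)|\le2\Lambda$. The weights are positive and decreasing, with sum at least $\log k$. Summation by parts therefore gives $\mathcal H_k(n;\delta)\ge\sqrt C\log k$.

Fix $\eta\in(0,1/4)$ and put
$$K_1=\Big\lceil\exp\Big(\frac{2\pi^2(1+2\eta)}{\kappa(1-2\eta)^2}\Big)\Big\rceil,\qquad K_{l+1}=\lceil K_l^{1+\eta}\rceil .$$
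Search $[m,N-m]$, flagging $t$ at level $l$ if $\mathcal H_{\lceil\tau K_l\rceil}(t;X)>(1-\eta)\sqrt C\log K_l$. By (5.1), the event
$$\mathcal E=\Big\{2\Lambda+\sqrt C\log(1/\tau)\le\tfrac\eta2\sqrt C\log K_1\Big\}$$
has probability tending to $1$ as $\kappa\to0$, uniformly over the models.

The probability that $\mathcal E$ holds and $n$ is not flagged at level $l$ is at most
$$\exp\Big(-\frac{\eta^2\kappa\log^2K_l}{8\pi^2}\Big)\le K_l^{-\eta^2/4}.$$
The probability that $\mathcal E$ holds and a given $t\le n-K_l$ is flagged is at most
$$\exp\Big(-\frac{(1-2\eta)^2\kappa\log^2K_l}{2\pi^2}\Big)\le K_l^{-1-2\eta}.$$
Since $\sum_l(K_l^{-\eta^2/4}+2K_l^{-\eta})\to0$ as $\kappa\to0$, Lemma 1 gives $r^+(\kappa,\alpha)\le K_1$ for small $\kappa$. Finally let $\eta\to0$. □

*Proof of the lower bounds in Theorems 3.2 and 3.3.* It suffices to treat $r^+$. Fix $\gamma\in(0,2)$. Choose $s>1$ with $s\gamma<2$, and then an integer $b\ge3$ so large that
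$$\varrho:=(b-1)^{1-s}\,b^{\gamma s(s-1)/2}<1 .$$

**1. The model.** For $K=b^D$, take the noise whose spectral density with respect to $d\omega/2\pi$ is
$$f(\omega)=\frac{C}{\pi\gamma\max(|\omega|,1/K)}.$$
Its variance is $C(1+\log(\pi K))/(\pi^2\gamma)$. Let $D$ be the largest integer for which this is at most $\sigma^2$. Then $K\ge e^{\pi^2\gamma/\kappa}/(e\pi b)$.

Let $N-2m\ge K$, $\theta=0$, and $\delta_i=\sqrt C$ after $n=m+t$, where $0\le t<K$. Move the origin to $m$ and reveal the whole doubly infinite sequence, which can only help the statistician. Denote its law by $\mathbb P_t$. Let $\mathbb Q$ be the Gaussian law with the same covariance whose mean is the average of the $K$ possible means.

**2. The likelihood ratios.** The means of $\mathbb P_t$ and $\mathbb Q$ differ by a finitely supported sequence. Its Fourier transform is $\sqrt C\,(e^{\mathrm it\omega}-\phi(\omega))/(e^{-\mathrm i\omega}-1)$, where $\phi(\omega)=K^{-1}\sum_{v=0}^{K-1}e^{\mathrm iv\omega}$. As $f$ is bounded above and below, the Cameron–Martin formula gives
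$$\frac{d\mathbb P_t}{d\mathbb Q}=\exp\Big(\Gamma_t-\tfrac12\mathbb E\Gamma_t^2\Big).$$
Under $\mathbb Q$, the vector $(\Gamma_t)$ is centered Gaussian, with
$$\mathbb E\Gamma_t\Gamma_{t'}=\frac\gamma2\int_{-\pi}^\pi(e^{\mathrm it\omega}-\phi)\,\overline{(e^{\mathrm it'\omega}-\phi)}\ \frac{\max(|\omega|,1/K)}{4\sin^2(\omega/2)}\,d\omega .$$
The range $|\omega|\le1/K$ contributes $O(1)$, since $|e^{\mathrm it\omega}-\phi|\le K|\omega|$. Elsewhere the terms containing $\phi$ contribute $O(1)$, since $|\phi|\le\pi/(K|\omega|)$. Also $\omega/(4\sin^2(\omega/2))-1/\omega$ is bounded on $(0,\pi]$. Thus
$$\mathbb E\Gamma_t\Gamma_{t'}=\gamma\int_{1/K}^\pi\frac{\cos((t-t')\omega)}{\omega}\,d\omega+O(1)=\gamma\log\frac K{\max(1,|t-t'|)}+O(1).\tag{5.9}$$

**3. Comparison with a tree.** Let $\mathcal T$ be the set of $t$ whose $D$ digits in base $b$ all lie in $\{0,\dots,b-2\}$. If distinct $t,t'\in\mathcal T$ share exactly $j$ leading digits, then $|t-t'|\ge b^{D-j-2}$. By (5.9),
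$$\mathbb E\Gamma_t\Gamma_{t'}\le c_b+j\gamma\log b ,$$
where $c_b>0$ does not depend on $D$. This also holds for $t=t'$, with $j=D$. The right side is the covariance of a branching random walk $\widetilde\Gamma$ on the $(b-1)$-ary tree, with $\mathcal N(0,\gamma\log b)$ steps and an $\mathcal N(0,c_b)$ starting point.

We use two classical facts.

* *Kahane's inequality* [11]. If the covariances of a centered Gaussian vector $\Gamma$ are entrywise at most those of $\widetilde\Gamma$, then for $p_t\ge0$ and $s\ge1$ the moment $\mathbb E\big(\sum_tp_te^{\Gamma_t-\mathbb E\Gamma_t^2/2}\big)^s$ is at most the same moment for $\widetilde\Gamma$.
* *The Kahane–Peyrière theorem* [12]. The normalized total mass of a multiplicative cascade on the $(b-1)$-ary tree, with independent copies of a mean-one weight $w\ge0$, is bounded in $L^s$ if $\mathbb Ew^s<(b-1)^{s-1}$.

For our lognormal weights, the last condition is $\varrho<1$.

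Split $\mathcal T$ into $(b-1)^j$ blocks $B$ according to the first $j$ digits, and let $M_B=(b-1)^{-D}\sum_{t\in B}d\mathbb P_t/d\mathbb Q$. For the tree, the analogue of $M_B$ is $(b-1)^{-j}$ times the product of two independent factors. One is a mean-one lognormal variable whose logarithm has variance $c_b+j\gamma\log b$. The other is a cascade mass of depth $D-j$. The two facts give
$$\sum_B\mathbb E_{\mathbb Q}M_B^s\le c\,\varrho^{\,j},$$
with $c$ independent of $D$ and $j$.

**4. Conclusion.** An interval of length $b^{D-j}$ meets at most two blocks. So for any estimator $\widehat t$, randomized or not,
$$\frac1{|\mathcal T|}\sum_{t\in\mathcal T}\mathbb P_t\Big(|\widehat t-t|\le\tfrac12b^{D-j}\Big)\le2\,\mathbb E_{\mathbb Q}\max_BM_B\le2(c\varrho^{\,j})^{1/s}.$$
Fix $j$, independently of $\kappa$, so that the right side is smaller than $1-\alpha$. For small $\kappa$ we have $D\ge j$, and hence $r^+(\kappa,\alpha)\ge b^{-j}K/2$. It follows that $\liminf_{\kappa\to0}\kappa\log r^+(\kappa,\alpha)\ge\pi^2\gamma$. Let $\gamma\uparrow2$. □

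## References

[1] Arias-Castro, E., Candès, E.J., Helgason, H. and Zeitouni, O. (2008). Searching for a trail of evidence in a maze. *Ann. Statist.* 36, 1726–1757.

[2] Bardet, J.-M. (2023). A criterion for estimating the largest linear homoscedastic region in Gaussian data. Preprint hal-04062059.

[3] Ben Hariz, S., Wylie, J.J. and Zhang, Q. (2007). Optimal rate of convergence for nonparametric change-point estimators for nonstationary sequences. *Ann. Statist.* 35, 1802–1826.

[4] Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

[5] Bourgain, J. (1989). Pointwise ergodic theorems for arithmetic sets. *Publ. Math. IHÉS* 69, 5–41.

[6] Brockwell, P.J. and Davis, R.A. (1991). *Time Series: Theory and Methods*, 2nd ed. Springer.

[7] Gelb, A. and Tadmor, E. (1999). Detection of edges in spectral data. *Appl. Comput. Harmon. Anal.* 7, 101–135.

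[8] Gurdogan, H. and Menz, G. (2026). A sharp signal-to-noise threshold for quasi-maximum likelihood breakpoint estimation. arXiv:2609.12271.

[9] Hardy, G.H., Littlewood, J.E. and Pólya, G. (1952). *Inequalities*, 2nd ed. Cambridge University Press.

[10] Horváth, L. and Kokoszka, P. (1997). The effect of long-range dependence on change-point estimators. *J. Statist. Plann. Inference* 64, 57–81.

[11] Kahane, J.-P. (1985). Sur le chaos multiplicatif. *Ann. Sci. Math. Québec* 9, 105–150.

[12] Kahane, J.-P. and Peyrière, J. (1976). Sur certaines martingales de Benoit Mandelbrot. *Adv. Math.* 22, 131–145.

[13] Keshavarz, H., Scott, C. and Nguyen, X. (2015). Optimal change point detection in Gaussian processes. arXiv:1506.01338.

[14] Khaleghi, A. and Ryabko, D. (2016). Nonparametric multiple change point estimation in highly dependent time series. *Theoret. Comput. Sci.* 620, 119–133.

[15] Kley, T., Liu, Y.P., Cao, H. and Wu, W.B. (2024). Change point analysis with irregular signals. arXiv:2409.08863.

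[16] Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* 28, 1302–1338.

[17] Lavielle, M. and Moulines, E. (2000). Least-squares estimation of an unknown number of shifts in a time series. *J. Time Ser. Anal.* 21, 33–59.

[18] Lukács, F. (1920). Über die Bestimmung des Sprunges einer Funktion aus ihrer Fourierreihe. *J. Reine Angew. Math.* 150, 107–112.

[19] Verzelen, N., Fromont, M., Lerasle, M. and Reynaud-Bouret, P. (2023). Optimal change-point detection and localization. *Ann. Statist.* 51, 1586–1610.
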